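# Online Resource Allocation with Average Budget Constraints and $K$ Request Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online resource allocation under an average budget constraint when requests are sorted into $K$ classes. Apart from a check that it is affordable, the policy sees only the class of the current request. Ao, Chen, Simchi-Levi and Zhu obtain $O(\ln^2T)$ regret for discrete distributions and motivate that case by the grouping of requests. We determine what such grouping costs. Suppose that arrivals are bounded and i.i.d., the distribution and the horizon $T$ are known, the constraint binds, and the reward-to-cost ratio has a cost-weighted density bounded above and below near the fluid cutoff. Then the smallest loss against the fluid bound, over all classifications and all policies using them, is $\Theta(K(T^{1/K}-1))$, uniformly in $K$ and $T$. For $K$ up to a small multiple of $\ln T$, the smallest regret against the hindsight optimum is $\Theta(KT^{1/K})$. Consequently, $\Theta(\ln T)$ classes are necessary and sufficient for logarithmic regret. Any classification that stays fixed as $T$ grows leaves $\Omega(\sqrt T)$ regret. If the expected replenishment is instead paid in advance as a total budget, the exponent for fixed $K\ge2$ becomes $1/(2K-2)$. An average budget therefore needs about twice as many classes as a total budget.

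## 1. Introduction

An average budget constraint requires that, at every moment, the requests accepted so far cost no more on average than a given threshold. Cheap requests create budget and expensive ones consume it. The problem is thus an online knapsack whose budget starts at zero and is refilled at random.

Ao et al. (2024) analyze two policies for this model. Static Greedy (SG) uses one cutoff on the reward-to-cost ratio and has $O(\sqrt T)$ regret for general distributions. The Multilevel Logarithmic Buffer policy (MLB) has $O(\ln^2T)$ regret when there are finitely many request types. They motivate the finite case by the practice of sorting customers into a few groups, and they leave open what can be achieved for a fixed continuous distribution.

A natural way to improve on SG is to group a continuous population into classes and run a policy like MLB on the classes. This paper shows how far that approach can go. For smooth distributions, even the best choice of $K$ classes, followed by the best policy, has regret of order $T^{1/K}$ for each fixed $K$. The same question also separates average budgets from total budgets, as Table 1 shows.

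| Number of classes | Total budget (within a factor $\ln^2T$) | Average budget |
|---|---|---|
| $2$ | $T^{1/2}$ | $T^{1/2}$ |
| $3$ | $T^{1/4}$ | $T^{1/3}$ |
| $4$ | $T^{1/6}$ | $T^{1/4}$ |
| fixed $K\ge2$ | $T^{1/(2K-2)}$ | $T^{1/K}$ |

*Table 1. Order of the smallest loss against the fluid bound, under Assumptions 1 and 2.*

### 1.1. Applications of Class-Based Policies

**Per-capita services.** An agency paid a fixed amount per case may publish $K$ eligibility tiers and open or close each tier as its finances change. It keeps exact accounts, but treats affordable applicants within a tier alike.

**Online false discovery rate control.** A screening system may report one of $K$ grades of evidence for each hypothesis. Hypotheses are then selected by grade, subject to a running bound on their average posterior null probability.

### 1.2. Main Contributions

Throughout, arrivals are bounded and i.i.d., and both their distribution and the horizon are known.

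1. **The loss of any classification.** Suppose the constraint binds and some costly requests are strictly profitable at the fluid price (Assumption 1). We determine the smallest loss against the fluid bound for every finite classification, up to constants that do not depend on the classification. It is given by one explicit integral, and a single policy attains it (Theorems 1 and 2).

2. **A tight lower bound for $K$ classes.** Under an additional density condition (Assumption 2), the best $K$ classes have loss $\Theta(K(T^{1/K}-1))$ (Theorem 3). The lower bound holds on each fixed distribution satisfying the assumptions, including the uniform example of Ao et al. It allows classes of any shape, chosen with knowledge of $T$. Matching the $O(\ln^2T)$ regret of MLB takes $(1+o(1))\ln T/\ln\ln T$ classes (Corollary 1).

3. **A separation from total budgets.** Under the same two assumptions, a prepaid budget with the same fluid value has exponent $1/(2K-2)$ for fixed $K\ge2$ (Theorem 4).

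### 1.3. Related Work

**Online allocation with replenishment.** The $\Omega(\sqrt T)$ lower bound of Ao et al. (2024) covers all policies, but uses distributions that change with $T$. Ours fixes the distribution and limits the number of classes. Vera et al. (2024) study constant regret with restocking and finitely many types.

Chen et al. (2026) obtain $O(\log^2T)$ regret for non-degenerate continuous distributions with replenishment. They allow several resources and an unknown distribution, and their policy sees each request exactly. Our policy shares their plan of first building and then spending a reserve of order $\sqrt T$. For one resource and a known distribution, it achieves $O(\ln T)$ with $O(\ln T)$ classes.

**Online allocation with a total budget.** With unrestricted policies, regret is bounded for the multisecretary problem with finitely many types (Arlotto and Gurvich 2019). It is logarithmic for regular continuous distributions (Lueker 1998, Arlotto and Xie 2020, Bray 2019). Besbes et al. (2022) treat distributions with gaps. Our total-budget policy uses the linear correction rule of Jasin (2014).

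**Few classes and few prices.** Wilson (1989) shows that $K$ priority classes lose $O(K^{-2})$ in a static rationing problem. Kim and Randhawa (2018) and Balseiro et al. (2023) show that two prices nearly attain the optimal cube-root loss in smooth steady-state models. Two cutoffs correspond to our case $K=3$, which has the same exponent. In our setting, each further cutoff improves it.

Perez-Salazar et al. (2022) and Huang (2026) study prophet inequalities with few thresholds or prices, the latter using geometric price schedules. To our knowledge, the dependence of regret on the number of classes has not been determined before under an average budget.

### 1.4. Notations

We write $[n]=\{1,\dots,n\}$, $z^+=\max\{z,0\}$ and $z^-=(-z)^+$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the parameters of the assumptions in force, never on $T$, $K$ or the classification. The same holds for constants hidden in $O$, $\Omega$ and $\Theta$, unless stated otherwise.

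## 2. Problem Setup

In each period $t\in[T]$, where $T\ge2$, a request $(a_t,r_t)\in[-1,1]\times[0,1]$ is drawn independently from a distribution $\mathcal D$. Its reward is $r_t$. Its cost $a_t$ is net of the allowance it brings, and so may be negative. Let $X_t\in\{0,1\}$ indicate acceptance. A policy $\pi$ seeks to maximize $f(\pi)=\mathbb E\sum_t r_tX_t$ subject to

$$B_t:=-\sum_{s\le t}a_sX_s\ge0\qquad\text{for all }t\in[T],\text{ almost surely}.\tag{1}$$

A *rule* is a measurable function $x(a,r)\in[0,1]$, read as a probability of acceptance.

**Assumption 1.** *There are $\lambda>0$ and a rule $x^*$ such that $x^*=1$ on $\{r>\lambda a\}$, $x^*=0$ on $\{r<\lambda a\}$, and $\mathbb E[ax^*]=0$. Moreover, $\mathbb P(0<\lambda a<r)>0$.*

The first part says that the constraint binds at shadow price $\lambda$. The two parts together imply $\mathbb P(a<0)>0$. We may therefore fix $\varepsilon\in(0,1]$ with

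$$\mathbb P(a\le-\varepsilon)\ge\varepsilon,\qquad \mathbb P(a\ge\varepsilon,\ r-\lambda a\ge\varepsilon)\ge\varepsilon.$$

We call a request in the second event *good*.

**Definition 1.** A *classifier* is a measurable map $g:[-1,1]\times[0,1]\to[K]$, chosen before the first period. Let $\mathcal X_g$ be the set of rules that are constant on each class. A *$g$-policy* chooses a rule $x_t\in\mathcal X_g$ at the start of period $t$ and *approves* the request with probability $x_t(a_t,r_t)$. An approved request is accepted if $a_t\le B_{t-1}$, and is *blocked* otherwise. A *$K$-class policy* is a $g$-policy for some classifier with at most $K$ classes.

The classifier may depend on $\mathcal D$ and $T$. The choice of $x_t$ may use randomization and the exact costs and rewards of all earlier requests. Any policy that switches among $K-1$ preset cutoffs on $r/a$ is a $K$-class policy, and so is MLB run on a discretization with $K$ cells.

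### 2.1. Analysis Framework

We use three benchmarks from Ao et al. (2024):

- the fluid bound $f(\mathrm{DLP})=T\max\{\mathbb E[rx]:\mathbb E[ax]\le0\}$;
- the expected hindsight optimum $f(\mathrm{HO}_{\rm any})$ under (1);
- the value $f(\mathrm{DP})$ of the best unrestricted online policy.

Their Proposition 1 states that $f(\mathrm{DLP})\ge f(\mathrm{HO}_{\rm any})\ge f(\mathrm{DP})$. The *regret* of $\pi$ against a benchmark is that benchmark's value minus $f(\pi)$. We call the regret against the fluid bound the *loss*, and write it as $R(\pi)$.

Put $\phi=\mathbb E(r-\lambda a)^+$. Every feasible rule satisfies $\mathbb E[rx]\le\mathbb E[(r-\lambda a)x]\le\phi$, with equality at $x^*$. Hence $f(\mathrm{DLP})=T\phi$ and $\varepsilon^2\le\phi\le1$.

The *drift* and the *shortfall* of a rule are

$$d(x)=-\mathbb E[ax],\qquad \ell(x)=\mathbb E\big[(r-\lambda a)^+-(r-\lambda a)x\big]\ge0.$$

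The drift is the expected change in the budget. The shortfall is the expected reward given up, net of budget valued at $\lambda$. The cost of producing drift $u$ with classifier $g$ is

$$L_g(u)=\min_{x\in\mathcal X_g}\{\ell(x)+\lambda|u-d(x)|\}.\tag{2}$$

This is the value of a linear program. It is nonnegative, convex, $\lambda$-Lipschitz and piecewise linear in $u$. Also $L_g(0)\le\phi$ and $L_g(u)\ge\lambda(|u|-1)$. The function $L_{\rm all}$, defined by taking the infimum over all rules, has the same properties except piecewise linearity. For such a function $L$, define

$$\Psi_T(L)=\int_{-\infty}^{\infty}\frac{L(u)}{(u^2+1/T)^{3/2}}\,du.\tag{3}$$

### 2.2. Rounded Bridge Policy

Our policy steers a shadow budget $W_t$ away from zero and brings it back to a constant at time $T$. In each period it rounds the desired drift to a rule that the classifier permits.

> **Algorithm 1: Rounded Bridge (RB)**
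>
> Set $W_0=20$. For $t=1,\dots,T$:
>
> 1. Set $n_t=2+\min\{t,T-t\}$, $\;m_t=\sqrt{(1-2/n_t)W_{t-1}^2+400}$, and $u_t=m_t-W_{t-1}$.
> 2. Choose $x_t\in\mathcal X_g$ attaining the minimum in (2) at $u=u_t$.
> 3. Draw the approval $Y_t\in\{0,1\}$ with mean $x_t(a_t,r_t)$. Accept if $Y_t=1$ and $a_t\le B_{t-1}$.
> 4. Set $\xi_t=-a_tY_t-d(x_t)$ and $W_t=m_t+\xi_t$.

The target drift $u_t$ is roughly $200/W_{t-1}-W_{t-1}/n_t$. This form is modeled on the drift of a Bessel bridge (Revuz and Yor 1999). The numerical constants have not been tuned.

**Theorem 1.** *Under Assumption 1, $R(\mathrm{RB})\le C\,\Psi_T(L_g)$ for every classifier $g$.*

No policy using the same classifier does better by more than a constant factor.

**Theorem 2.** *Under Assumption 1, every $g$-policy $\pi$ has $R(\pi)\ge c\,\Psi_T(L_g)$. Every online policy has $R(\pi)\ge c\,\Psi_T(L_{\rm all})$.*

As an illustration, let $\mathcal D$ have finite support and satisfy Assumption 1, and let $g$ reveal the type. Suppose $x^*$ accepts some positive-cost type with probability strictly between $0$ and $1$. Then $L_g$ vanishes on an interval $[-\gamma,\gamma]$, so $\Psi_T(L_g)\le\lambda/\gamma$. RB therefore has bounded loss in this non-degenerate case, where the bound of Ao et al. for MLB is $O(\ln T)$.

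## 3. Tight Regret for Continuous Distributions

We now choose the classifier as well as the policy.

**Assumption 2.** *For some $0<\delta<\lambda$, the measure $\mu(I)=\mathbb E[a;\ a>0,\ r/a\in I]$ has a density on $[\lambda-\delta,\lambda+\delta]$ with values in $[\underline\mu,\overline\mu]\subset(0,\infty)$.*

For example, let $r=1$ and let $a$ be uniform on $[-\alpha,1-\alpha]$, with $0<\alpha<1/2$. This is false discovery rate control at level $\alpha$ with uniform posterior null probabilities. Both assumptions hold, with $\lambda=1/\alpha$ and density $q^{-3}$ at ratios $q$ near $\lambda$.

Put $\bar u=\underline\mu\delta\le1$. For $|u|\le\bar u$, let $q(u)\in[\lambda-\delta,\lambda+\delta]$ be the cutoff for which the rule $\mathbf 1\{a\le0\text{ or }r>q(u)a\}$ has drift $u$. Lemma 4 shows that it exists.

### 3.1. A Fixed Classification Cannot Beat the Static Rate

**Proposition 1.** *Under Assumptions 1 and 2, fix a classifier $g$ that does not depend on $T$. There is $c_g>0$ such that, for all large $T$, every $g$-policy has regret at least $c_g\sqrt T$ against each of the three benchmarks.*

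SG is such a policy, so its $O(\sqrt T)$ guarantee is tight on every distribution satisfying our assumptions. Running MLB on a fixed grid, however fine, does not improve the rate.

### 3.2. Logarithmically Many Classes Are Necessary and Sufficient

Let $R_T(K)$ be the infimum of $R(\pi)$ over all $K$-class policies.

**Theorem 3.** *Under Assumptions 1 and 2, for all $K\ge1$ and $T\ge2$,*

$$cK\big(T^{1/K}-1\big)\le R_T(K)\le CK\big(T^{1/K}-1\big).$$

*For $K\ge2$, RB attains the upper bound when the classes are the intervals of $r/a$ cut at $q(v_1),\dots,q(v_{K-1})$, where*

$$v_j=\frac1{\sqrt T}\sinh\Big(\Big(\frac jK-\frac12\Big)S\Big),\qquad S=2\operatorname{arsinh}(\bar u\sqrt T).$$

*Requests with $a\le0$ join the class of highest ratios.*

These cutoffs crowd toward $\lambda$ from both sides, at roughly geometric distances.

**Corollary 1.** *Under Assumptions 1 and 2, the following hold.*

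*(a) $f(\mathrm{DLP})-f(\mathrm{DP})=\Theta(\ln T)$.*

*(b) There is $\kappa>0$ such that, for $1\le K\le\kappa\ln T$, the smallest regret of a $K$-class policy against each of the three benchmarks is $\Theta(KT^{1/K})$.*

*(c) Against each benchmark, the number of classes needed for $O(\ln T)$ regret is $\Theta(\ln T)$. The number needed for $O(\ln^2T)$ regret is $(1+o(1))\ln T/\ln\ln T$.*

Part (a) gives $O(\ln T)$ regret on the uniform distribution that Ao et al. ask about. Part (b) holds even against DP, so the polynomial regret is caused by the classes and not by the choice of benchmark. For $K>\kappa\ln T$, we claim the lower bound only against the fluid bound.

### 3.3. A Total Budget Needs About Half as Many Classes

Now pay the expected replenishment in advance. Put $b=\mathbb E[a^-]$, start with $B_0=bT$, and charge $a_t^+$ for an accepted request. The budget must stay nonnegative, and Definition 1 is otherwise unchanged. This is a classical total-budget problem, and its fluid value is again $T\phi$. Let $R_T^{\rm tot}(K)$ be the smallest loss of a $K$-class policy in this problem.

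**Theorem 4.** *Under Assumptions 1 and 2, for all $K\ge2$ and $T\ge2$,*

$$c\,T^{1/(2K-2)}-1\le R_T^{\rm tot}(K)\le C\,T^{1/(2K-2)}\ln^2T.$$

Thus $K$ classes under a total budget achieve the same exponent as $2K-2$ classes under an average budget.

### 3.4. Main Idea of Proof

Over $n$ periods the budget fluctuates by about $\sqrt n$. In the first $n$ periods there is no reserve to absorb a downward fluctuation, so the policy needs a positive drift of order $n^{-1/2}$. In the last $n$ periods an upward fluctuation is wasted unless the policy applies a negative drift of that order. Both signs are therefore needed at every scale.

To state this precisely, put $G(v)=(v^2+1/T)^{-1/2}$. Let $d_t$ be the conditional expected change in the budget in period $t$.

**Lemma 1.** *Under Assumption 1, consider any online policy, with loss $R$.*

*(a) If it is a $g$-policy, then $\mathbb E\sum_tL_g(d_t)\le CR$. In every case, $\mathbb E\sum_tL_{\rm all}(d_t)\le R$.*

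*(b) For every $v\ge0$ and each choice of sign, $\mathbb E\sum_t(\pm d_t-v)^+\ge cG(v)-CR$.*

RB asks for no more drift than this, up to a constant factor, whatever the classifier.

**Lemma 2.** *In Algorithm 1, $W_t>0$ for all $t$ and $\mathbb EW_T\le29$. Moreover, $\mathbb E\sum_t(|u_t|-v)^+\le CG(v)$ for every $v\ge0$.*

The next lemma accounts for blocked requests. Let $\tilde B_t$ be the budget that would result if every approved request were accepted.

**Lemma 3.** *Under Assumption 1, every $g$-policy satisfies*

$$R\le C\,\mathbb E\Big[1+\sum_t\ell(x_t)+\tilde B_T^++\max_t\tilde B_t^-\Big].$$

These three lemmas yield Theorems 1 and 2. To count classes, we show that $L_g$ lies above a parabola and has few kinks.

**Lemma 4.** *Under Assumptions 1 and 2, the following hold.*

*(a) $L_g(u)\ge L_{\rm all}(u)\ge cu^2$ for $|u|\le1$.*

*(b) For $|u|\le\bar u$, the cutoff $q(u)$ exists and increases with $u$. Its rule has shortfall at most $u^2/\underline\mu$.*

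*(c) If $g$ has $K$ classes, then either $L_g(0)=\phi$ or $L_g$ has at most $K-1$ kinks in $(-\bar u,\bar u)$.*

The contribution of a chord of the parabola to (3) can be computed exactly.

**Lemma 5.** *Let $\theta(u)=\operatorname{arsinh}(u\sqrt T)$. For $y<z$, the chord $\chi(u)=u^2+(u-y)(z-u)$ satisfies*

$$\int_y^z\frac{\chi(u)\,du}{(u^2+1/T)^{3/2}}=\sinh\big(\theta(z)-\theta(y)\big)-\big(\tanh\theta(z)-\tanh\theta(y)\big).$$

In the coordinate $\theta$, the interval $[-\bar u,\bar u]$ has length $\ln T+O(1)$. A classifier cuts it into $K$ pieces, and a piece of length $h$ costs about $\sinh h$. Equal lengths are best, which gives Theorem 3.

Under a total budget, a policy can hold a reserve from the outset and release it gradually. It then needs only one sign of drift at each scale, which saves about half of the cutoffs.

## 4. Conclusion

For smooth distributions under an average budget constraint, the best $K$ classes lose $\Theta(K(T^{1/K}-1))$ against the fluid bound. The guarantees for discrete distributions therefore carry over to a grouped continuous population only if the number of groups grows almost logarithmically with the horizon. The constraint forces a policy both to save early and to spend late, and it needs separate cutoffs for each.

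We have not determined the leading constant in Theorem 3 or the logarithmic factor in Theorem 4. It would also be useful to treat several constraints, and classifiers that may be revised a few times during the horizon.

## Appendix A. Proof of Results in Section 2

Let $L$ be $L_g$ or $L_{\rm all}$. Let $\sigma\in[-\lambda,\lambda]$ be its right derivative at $0$. Let $\nu$ be its second derivative, a nonnegative measure of mass at most $2\lambda$. Put $h_v(u)=(u-v)^+$ for $v>0$, and $h_v(u)=(v-u)^+$ for $v\le0$. Then

$$L(u)=L(0)+\sigma u+\int h_v(u)\,\nu(dv).\tag{4}$$

Against the weight $(u^2+1/T)^{-3/2}$, the functions $1$, $u$ and $h_v(u)$ integrate to $2T$, $0$ and $(\sqrt{v^2+1/T}+|v|)^{-1}$, respectively. The last of these lies between $G(v)/2$ and $G(v)$. Therefore

$$2TL(0)+\frac12\int G\,d\nu\ \le\ \Psi_T(L)\ \le\ 2TL(0)+\int G\,d\nu.\tag{5}$$

Also $\Psi_T(L)\ge c$, because $L(u)\ge\lambda(|u|-1)^+$.

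### A.1. Proof of Theorem 1

Put $\Gamma=\sum_t|u_t-d(x_t)|$. By the choice of $x_t$,

$$\sum_t\ell(x_t)+\lambda\Gamma=\sum_tL_g(u_t).$$

We have $\tilde B_t=\sum_{s\le t}(d(x_s)+\xi_s)$ and $W_t-20=\sum_{s\le t}(u_s+\xi_s)$. These differ by at most $\Gamma$. Since $W_t>0$, it follows that $\tilde B_t^-\le20+\Gamma$ and $\tilde B_T^+\le W_T+\Gamma$. Lemmas 2 and 3 give

$$R(\mathrm{RB})\le C\Big(1+\mathbb E\sum_tL_g(u_t)\Big).$$

The $\xi_t$ are martingale differences, so $|\mathbb E\sum_tu_t|=|\mathbb EW_T-20|\le20$. Moreover, $h_v(u)\le(|u|-|v|)^+$. By (4), Lemma 2 and (5),

$$\mathbb E\sum_tL_g(u_t)\le TL_g(0)+20\lambda+C\int G\,d\nu\le C\,\Psi_T(L_g).$$

Since $\Psi_T(L_g)\ge c$, the theorem follows. ∎

### A.2. Proof of Theorem 2

Take $L=L_g$ for a $g$-policy, and $L=L_{\rm all}$ for a general policy. We have $\mathbb E\sum_td_t=\mathbb EB_T$, which lies in $[0,R/\lambda]$ by identity (8) below. Apply (4) to each $d_t$ and use both parts of Lemma 1:

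$$CR\ge\mathbb E\sum_tL(d_t)\ge TL(0)-R+\int\big(cG(v)-CR\big)\,\nu(dv).$$

The mass of $\nu$ is at most $2\lambda$, so $TL(0)+\int G\,d\nu\le CR$. Now apply (5). ∎

## Appendix B. Proof of Results in Section 3

### B.1. Proof of Theorem 3

Put $F(s)=K(e^{s/K}-1)$, so that the claimed order is $F(\ln T)$. For $s\ge0$ we have $s\le F(s)\le e^s-1$ and

$$F(s)/2\le K\sinh(s/K)\le F(s).$$

For $s,s'\ge0$, the identity $F(s+s')=e^{s'/K}F(s)+F(s')$ gives $1+F(s+s')\le e^{s'}(1+F(s))$. Since $|S-\ln T|\le C$ and $F(\ln T)\ge\ln2$, we obtain

$$cF(\ln T)\le1+F(S)\le CF(\ln T).\tag{6}$$

*Lower bound.* Let $g$ have $K$ classes, some possibly empty. If $L_g(0)=\phi$, then (5) gives $\Psi_T(L_g)\ge2\phi T\ge cF(\ln T)$.

Otherwise, Lemma 4(c) gives a partition $-\bar u=y_0<\dots<y_K=\bar u$ such that $L_g$ is linear on each piece. On each piece, Lemma 4(a) shows that $L_g\ge c\chi$ at both endpoints, and hence throughout. Sum the identity of Lemma 5 over the pieces. The $\tanh$ terms telescope to at most $2$. By Jensen's inequality,

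$$\Psi_T(L_g)\ge c\Big(\sum_{j=1}^K\sinh\big(\theta(y_j)-\theta(y_{j-1})\big)-2\Big)\ge c\big(K\sinh(S/K)-2\big).$$

Together with $\Psi_T(L_g)\ge c$, this gives $\Psi_T(L_g)\ge c(1+F(S))$. Theorem 2 and (6) complete the lower bound.

*Upper bound.* For $K=1$, every policy has loss at most $T\le2(T-1)$. Let $K\ge2$ and take the stated classifier. Note that $v_0=-\bar u$ and $v_K=\bar u$. Let $\chi$ be the piecewise linear interpolant of $u^2$ at $v_0,\dots,v_K$.

By Lemma 4(b), $L_g(v_j)\le v_j^2/\underline\mu$ for $1\le j<K$. Convexity gives $L_g\le\chi/\underline\mu$ on $[v_1,v_{K-1}]$. On $[v_{K-1},\bar u]$, the slope of $\chi$ is $v_{K-1}+\bar u\ge\bar u$, while that of $L_g$ is at most $\lambda$. So $L_g\le C\chi$ there, and the same argument applies on $[-\bar u,v_1]$.

For $|u|>\bar u$ we use $L_g(u)\le1+\lambda|u|$, which contributes at most $C$ to (3). Lemma 5 now gives

$$\Psi_T(L_g)\le C\big(1+K\sinh(S/K)\big).$$

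Apply Theorem 1 and (6). ∎

### B.2. Proof of Corollary 1 and Proposition 1

Theorem 3 with $K=\lceil\ln T\rceil$ gives the upper bound in (a). For the lower bound, Lemma 4(a) gives

$$\Psi_T(L_{\rm all})\ge c\int_{T^{-1/2}}^1\frac{du}u,$$

and Theorem 2 applies. It follows from (a) that the three benchmarks differ by at most $C\ln T$.

Put $y=(\ln T)/K$. By Theorem 3, $R_T(K)/\ln T$ is of order $(e^y-1)/y$. If $y\ge1/\kappa$ for a small enough $\kappa$, then $R_T(K)$ is at least twice the gap between any two benchmarks, and $T^{1/K}\ge2$. This proves (b).

For (c), regret $O(\ln T)$ forces $y=O(1)$. Regret $O(\ln^2T)$ forces $y\le(1+o(1))\ln\ln T$. Conversely, $K=\lceil\ln T\rceil$ and $K=\lceil\ln T/\ln\ln T\rceil$ achieve these two rates.

For Proposition 1, note that $L_g$ is linear on some interval $[0,z]$, where $z\in(0,1]$ does not depend on $T$. Lemmas 4(a) and 5 give $\Psi_T(L_g)\ge c(z\sqrt T-1)$. Apply Theorem 2 and subtract $C\ln T$. ∎

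### B.3. Proof of Theorem 4

In this proof, replace $a$ by $a^+$ in the definition of $\ell$, and put $d(x)=b-\mathbb E[a^+x]$. Define $L=L_g$ from these by (2). Then $d_t$ is the conditional expected change in the *surplus* $U_t=B_t-b(T-t)$, which satisfies $U_0=0$ and $U_T=B_T$. Put $\Lambda=R+1$.

The arguments of Appendix C carry over as follows.

- We have $\mathbb E(r-\lambda a^+)^+=\phi-\lambda b$ and $\mathbb E[a^+x^*]=b$. So the fluid value is $T\phi$, identity (8) holds, and $L(0)\le\phi$.
- Lemma 3 and Lemma 4(a),(b) hold with the same proofs, writing $a^+$ for $a$.
- In the proof of Lemma 4(c), $H(p)$ gains the term $(\lambda+p)b$. The empty set then has slope $b\ge\bar u$. So $L$ always has at most $K-1$ kinks in $(-\bar u,\bar u)$.
- Steps 1 and 2 of the proof of Lemma 1 hold with $\Lambda$ in place of $R$. In Step 2 take $V=a_t^+X_t$. It equals $0$ with probability at least $\varepsilon$. It is at least $\varepsilon$ with probability at least $\varepsilon-\ell_t/\varepsilon$, since rejecting a good request gives $Z_t\ge\varepsilon$.

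*Lower bound.* Let $\Delta$ be the martingale part of the change in surplus over the last $n$ periods. Then

$$\sum_{t>T-n}d_t=B_T-(U_{T-n}+\Delta).$$

Conditional Jensen gives $\mathbb E|U_{T-n}|\le\mathbb E|U_{T-n}+\Delta|$. By the triangle inequality, $\mathbb E|U_{T-n}+\Delta|\ge\frac12\mathbb E|\Delta|$. Now (8) and (9) give

$$\mathbb E\sum_{t>T-n}|d_t|\ge c_1\sqrt n-C\Lambda.$$

Choosing $n$ as in Step 3 of the proof of Lemma 1, we get $\mathbb E\sum_t(|d_t|-v)^+\ge cG(v)-C\Lambda$ for all $v\ge0$.

We also have $\mathbb E\sum_tL(d_t)\le C\Lambda$. Jensen's inequality gives $TL(\mathbb EB_T/T)\le C\Lambda$, and the Lipschitz property then gives $TL(0)\le C\Lambda$. We claim that

$$J:=\min\{L(u),L(-u)\}\le C\Lambda u^2\qquad\text{for all }u\ge T^{-1/2}.\tag{7}$$

This is immediate if $J\le2L(0)$. Otherwise, convexity gives $L(d)\ge\frac J{2u}(|d|-u)^+$ for all $d$. Also $J\le L(0)+\lambda u$ implies $J\le2\lambda u$. Hence

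$$C\Lambda\ge\frac J{2u}\big(cG(u)-C\Lambda\big)\ge\frac{cJ}{u^2}-C\Lambda,$$

which proves (7).

Partition $[-\bar u,\bar u]$ into $K$ pieces on which $L$ is linear. As before, $L\ge c\chi$ on each piece. List the absolute values of the interior partition points as $w_1\le\dots\le w_{K-1}$, and put $w_K=\bar u$. The piece containing $0$ gives $L(0)\ge cw_1w_2$, so

$$w_1w_2\le C\Lambda/T.$$

Next, fix $j<K$ and put $u=2\max\{w_j,T^{-1/2}\}$. Suppose that $w_{j+1}\ge2u$. The piece containing $u$ has left endpoint at most $w_j\le u/2$ and right endpoint at least $w_{j+1}$. So $L(u)\ge cuw_{j+1}$, and likewise $L(-u)\ge cuw_{j+1}$. By (7), $w_{j+1}\le C\Lambda u$. Whether or not $w_{j+1}\ge2u$, we conclude that

$$w_{j+1}\le C\Lambda\max\{w_j,T^{-1/2}\}.$$

These two bounds give $w_2\le C\Lambda T^{-1/2}$: use the first if $w_1\ge T^{-1/2}$, and the second otherwise. By induction, $\bar u=w_K\le(C\Lambda)^{K-1}T^{-1/2}$. Thus $\Lambda\ge cT^{1/(2K-2)}$.

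*Upper bound.* Put $\eta=2\sqrt{(\ln T)/T}$. If $\eta\ge\bar u$, then $T\le C$ and the bound is trivial. Otherwise put $\rho=(\bar u/\eta)^{1/(K-1)}$, so that $1\le\rho\le T^{1/(2K-2)}$. Use the $K-1$ cutoffs whose drifts are $\eta$ and $-\eta\rho^j$ for $1\le j\le K-2$. We claim that

$$L(u)\le C\rho(u^2+\eta^2)+\lambda(u-\eta)^+\qquad\text{for all }u.$$

By the Lipschitz property, it suffices to check $u\le\eta$. For $K=2$, use $L(u)\le C\eta^2+\lambda(\eta+|u|)$ and $1/\eta=\rho/\bar u$. For $K\ge3$, use Lemma 4(b) and convexity, as follows.

- On $[-\eta\rho,\eta]$, the chord is at most $u^2+2\eta\rho(\eta+|u|)$.
- On $[-\eta\rho^{j+1},-\eta\rho^j]$, the chord is at most $(1+\rho)u^2$.
- For $u\le-\eta\rho^{K-2}=-\bar u/\rho$, we have $L(u)\le Cu^2+\lambda|u|\le C\rho u^2$.

Put $\tau_t=T-t+1$, $z_t=\sqrt{(\ln T)/\tau_t}$ and $\bar z=\frac1T\sum_tz_t\le\eta$. In period $t$, choose $x_t$ attaining (2) at the target drift

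$$u_t=\bar z-z_t+N_t,\qquad\text{where}\quad N_t=-\sum_{s<t}\frac{\xi_s}{T-s},\quad \xi_s=b-a_s^+Y_s-d(x_s).$$

Then $\sum_t(u_t+\xi_t)=\xi_T$. Hence $|\tilde B_T|\le1+\sum_t|u_t-d(x_t)|$. Since $\tilde B_t$ is nonincreasing, Lemma 3 gives $R\le C(1+\mathbb E\sum_tL(u_t))$.

Each $\xi_s$ is a martingale difference lying in a predictable interval of length $1$, and $\sum_{s<t}(T-s)^{-2}\le2/\tau_t$. So $\mathbb Eu_t^2\le C(\ln T)/\tau_t$. The Azuma–Hoeffding inequality gives $\mathbb P(N_t\ge y)\le e^{-\tau_ty^2}$ for $y\ge0$, and therefore

$$\mathbb E(u_t-\eta)^+\le\mathbb E(N_t-z_t)^+\le\frac{e^{-\tau_tz_t^2}}{2\tau_tz_t}\le\frac1T.$$

Summing the bound on $L(u_t)$ over $t$ gives $R\le C\rho\ln^2T$. ∎

## Appendix C. Proof of Lemmas

### C.1. Proof of Lemma 1

Let $\mathcal F_{t-1}$ be the information available just before request $t$ arrives. Let $\hat x_t$ be the rule giving the conditional probability of acceptance, after any blocking. Then $d_t=d(\hat x_t)$. Put $\ell_t=\ell(\hat x_t)$ and

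$$Z_t=(r_t-\lambda a_t)^+-(r_t-\lambda a_t)X_t\ge0.$$

We have $\mathbb E[Z_t\mid\mathcal F_{t-1}]=\ell_t$ and $\sum_tr_tX_t=\sum_t[(r_t-\lambda a_t)^+-Z_t]-\lambda B_T$. Therefore

$$R=\mathbb E\sum_t\ell_t+\lambda\,\mathbb EB_T.\tag{8}$$

A good request cannot be accepted in period $1$, so $R\ge\varepsilon^2$. Additive constants can thus be absorbed into $CR$.

*Step 1: low budgets are rare.* Put $k=\lceil1/\varepsilon\rceil$. Suppose $B_{t-1}<1$ and requests $t,\dots,t+k-1$ are all good. Their total cost is at least $1$, so one of them is rejected, and it has $Z_s\ge\varepsilon$. Hence, for $t\le T-k+1$,

$$\varepsilon^{k+1}\,\mathbb P(B_{t-1}<1)\le\sum_{s=t}^{t+k-1}\mathbb EZ_s.$$

Summing gives $\sum_t\mathbb P(B_{t-1}<1)\le k+k\varepsilon^{-k-1}R\le CR$.

When $B_{t-1}\ge1$, nothing is blocked, so a $g$-policy has $\hat x_t\in\mathcal X_g$ and $L_g(d_t)\le\ell_t$. Otherwise $L_g(d_t)\le1+\lambda$. The inequality $L_{\rm all}(d_t)\le\ell_t$ always holds. With (8), this proves (a).

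*Step 2: the noise cannot be removed.* Condition on $\mathcal F_{t-1}$ and put $V=a_tX_t$. We have $\mathbb P(V\ge0)\ge\varepsilon$. Rejecting a request with $a_t\le-\varepsilon$ gives $Z_t\ge\lambda\varepsilon$, so $\mathbb P(V\le-\varepsilon)\ge\varepsilon-\ell_t/(\lambda\varepsilon)$. Comparing two independent copies of $V$,

$$\operatorname{Var}V\ge\varepsilon^2\,\mathbb P(V\ge0)\,\mathbb P(V\le-\varepsilon)\ge\varepsilon^4-C\ell_t.$$

Let $\Delta$ be the sum of the martingale differences $-a_tX_t-d_t$ over a fixed interval of $n$ periods. Then $\mathbb E\Delta^2\ge\varepsilon^4n-CR$. The Azuma–Hoeffding inequality gives $\mathbb P(|\Delta|\ge z)\le2e^{-z^2/2n}$, so $\mathbb E\Delta^4\le16n^2$.

If $n$ exceeds a large enough constant multiple of $R$, then $\mathbb E\Delta^2\ge\varepsilon^4n/2$. Hölder's inequality then gives

$$\mathbb E|\Delta|\ge\frac{(\mathbb E\Delta^2)^{3/2}}{(\mathbb E\Delta^4)^{1/2}}\ge\frac{\varepsilon^6\sqrt n}{12}.$$

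For smaller $n$ we have $\sqrt n\le n\le CR$. With $c_1=\varepsilon^6/24$, we conclude that for all $0\le n\le T$,

$$\mathbb E\Delta^+=\mathbb E\Delta^-=\tfrac12\mathbb E|\Delta|\ge c_1\sqrt n-CR.\tag{9}$$

*Step 3: the two ends of the horizon.* Over the first $n$ periods, $\sum d_t=B_n-\Delta\ge-\Delta$, so $\sum d_t^+\ge\Delta^-$. Over the last $n$ periods, $-\sum d_t=\Delta+B_{T-n}-B_T$, so $\sum d_t^-\ge\Delta^+-B_T$. By (8) and (9), for each sign,

$$\mathbb E\sum_{t=1}^T(\pm d_t-v)^+\ge c_1\sqrt n-nv-CR.$$

Take $n=\min\{T,\lfloor c_1^2/(4v^2)\rfloor\}$, with $n=T$ if $v=0$. Then $nv\le c_1\sqrt n/2$ and $\sqrt n\ge c_1G(v)/2-1$. This proves (b). ∎

### C.2. Proof of Lemma 2

Given the past, $\xi_t$ has mean $0$ and variance at most $1$, and $|\xi_t|\le2$. Since $m_t\ge20$, we have $W_t\ge18$. We also use $n_0=n_T=2$ and $|n_t-n_{t-1}|\le1$.

*Positive moments.* Expanding the fourth power,

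$$\mathbb E[W_t^4\mid\mathcal F_{t-1}]\le m_t^4+6m_t^2+8m_t+4\le(m_t^2+4)^2.$$

Put $P_t=(\mathbb EW_t^4)^{1/2}$. Minkowski's inequality gives $P_t\le(1-2/n_t)P_{t-1}+404$. We have $P_0=400$ and $(1-2/n)(n+1)\le n-1$, so induction gives $P_t\le404n_t$. In particular, $\mathbb EW_T\le\sqrt{808}<29$.

*Negative moments.* For $|z|\le0.1$, Taylor's theorem gives $(1+z)^{-4}\le1-4z+20z^2$. Hence

$$\mathbb E[W_t^{-4}\mid\mathcal F_{t-1}]\le m_t^{-4}(1+20/m_t^2)\le(m_t^2-10)^{-2}.$$

Put $Q_t=(\mathbb EW_t^{-4})^{-1/2}$ and $\beta=1-2/n_t\ge0$. The function $y\mapsto(\beta y^{-1/2}+390)^{-2}$ is concave, because its derivative $\beta(\beta+390\sqrt y)^{-3}$ is nonincreasing. Jensen's inequality, applied to $y=W_{t-1}^{-4}$, gives $Q_t\ge(1-2/n_t)Q_{t-1}+390$. We have $Q_0=400$ and $(1-2/n)(n-1)\ge n-3$, so induction gives $Q_t\ge130n_t$.

*The target drifts.* We have

$$|u_t|=\frac{|400-2W_{t-1}^2/n_t|}{m_t+W_{t-1}}\le\frac{400}{W_{t-1}}+\frac{2W_{t-1}}{n_t}.$$

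The two moment bounds give $\mathbb Eu_t^4\le Cn_t^{-2}$. Hence

$$\mathbb E(|u_t|-v)^+\le C\min\{n_t^{-1/2},\ n_t^{-2}v^{-3}\}.$$

Each value of $n_t$ occurs at most twice. Summing the first bound gives $C\sqrt T$. For $v>0$, using the first bound when $n_t\le v^{-2}$ and the second otherwise gives $C/v$. Finally, $\min\{\sqrt T,1/v\}\le\sqrt2\,G(v)$. ∎

### C.3. Proof of Lemma 3

As in (8), the expected reward of the approved requests is $T\phi-\mathbb E\sum_t\ell(x_t)-\lambda\mathbb E\tilde B_T$. Each blocked request loses a reward of at most $1$, so it remains to count them.

Suppose some request is blocked, and let $s$ be the last period in which this happens. Then $B_s=B_{s-1}<1$. The total cost of all blocked requests is $B_s-\tilde B_s$, which is at most $1+\max_t\tilde B_t^-$.

Given $\mathcal F_{t-1}$, let $p_t$ be the probability of a block in period $t$, and let $e_t$ be the expected blocked cost. If $B_{t-1}\ge\varepsilon$, every blocked request costs more than $\varepsilon$, so $p_t\le e_t/\varepsilon$. If $B_{t-1}<\varepsilon$, every good request is either not approved or blocked, so $\ell(x_t)+e_t\ge\varepsilon^2$. In both cases,

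$$p_t\le\varepsilon^{-2}\big(\ell(x_t)+e_t\big).$$

Sum over $t$, take expectations, and use the bound on the total blocked cost. ∎

### C.4. Proof of Lemma 4

(a) For any rule $x$,

$$d(x)=\mathbb E[a(x^*-x)],\qquad\ell(x)=\mathbb E\big[|r-\lambda a|\,|x-x^*|\big].$$

Let $0<\eta\le\delta$. Requests with $a>0$ and $|r/a-\lambda|\le\eta$ contribute at most $2\overline\mu\eta$ to $|d(x)|$. All other requests satisfy $|r-\lambda a|\ge\eta|a|$. So

$$|d(x)|\le2\overline\mu\eta+\ell(x)/\eta.$$

If $d(x)\ne0$, take $\eta=|d(x)|\min\{\delta,1/(4\overline\mu)\}$ to get $\ell(x)\ge c\,d(x)^2$. This inequality is trivial if $d(x)=0$. For $|u|\le1$, either $|d(x)|\ge|u|/2$ or $|u-d(x)|\ge u^2/2$. In both cases the expression minimized in (2) is at least $cu^2$.

(b) The cutoff $\lambda$ has drift $0$, since $\mu$ has no atom there. Moving the cutoff to $q\in[\lambda-\delta,\lambda+\delta]$ changes the drift continuously and strictly monotonically, to a value $u$ with $|u|\ge\underline\mu|q-\lambda|$. So every $|u|\le\bar u$ is attained. Each affected request has $|r-\lambda a|\le|q-\lambda|a$. The shortfall is therefore at most $|q-\lambda||u|\le u^2/\underline\mu$.

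(c) Put $\bar a_i=\mathbb E[a;\,g=i]$ and $\bar r_i=\mathbb E[r;\,g=i]\ge0$. Write $\lambda|u-d|=\max_{|p|\le\lambda}p(u-d)$. The minimax theorem gives

$$L_g(u)=\max_{|p|\le\lambda}\{pu-H(p)\},\qquad H(p)=\sum_{i=1}^K\big(\bar r_i-(\lambda+p)\bar a_i\big)^+-\phi.$$

Each kink of $L_g$ is therefore the slope of a linear piece of $H$ in $(-\lambda,\lambda)$. These slopes have the form $-\sum_{i\in A(q)}\bar a_i$, where $q=\lambda+p>0$ and $A(q)=\{i:\bar r_i>q\bar a_i\}$.

Because $\bar r_i\ge0$, the sets $A(q)$ shrink as $q>0$ increases. So at most $K-1$ of them are neither empty nor all of $[K]$. The full set has slope $-\mathbb Ea$, the drift of accepting everything, and this is at most $-\bar u$ by (b). If some $A(q)$ is empty, then $H(p)=-\phi$ at that point, so $L_g(0)\ge\phi$ and hence $L_g(0)=\phi$. ∎

### C.5. Proof of Lemma 5

The substitution $u\mapsto u/\sqrt T$ reduces the claim to $T=1$. Then $\chi(u)=(y+z)u-yz$, and the integrand has antiderivative

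$$-\frac{y+z+yzu}{\sqrt{1+u^2}}.$$

Write $y=\sinh A$ and $z=\sinh A'$. The antiderivative equals $-\tanh A'-\sinh A\cosh A'$ at $z$, and $-\tanh A-\sinh A'\cosh A$ at $y$. The difference is $\sinh(A'-A)-(\tanh A'-\tanh A)$. ∎
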